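\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Av}{\mathcal{A}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{Superpolynomial quantum query advantage for sub-threshold search on the sphere in a mixed $p$-spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Numerical work suggests that quantum annealing outperforms simulated annealing in spherical spin glasses that mix three-body and $p$-body terms at large $p$.
Whether a better classical search could close the gap was left open.
We prove that none can match a pulsed form of quantum annealing with intermediate measurements, when cost is counted in evaluations of the landscape on the sphere.
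Take the isotropic mixture $Q^3+Q^p$, with $p$ large and odd and an even number $N\geq p^5$ of spins.
Every classical algorithm that sees only exact energies and gradients at points of the sphere needs $(1/9-o(1))p$ evaluations to reach the threshold energy on average.
The quantum protocol passes that energy, and comes within any fixed distance of the deeper algorithmic threshold, with $\exp[O(\sqrt{\log p})]$ evaluations.
If the $p$-body term has weight $p^{-a}$ with $0<a<1$, the quantum cost is bounded independently of $p$ and $N$, while any fixed negative energy density costs $\Omega(p^{1-a})$ classical evaluations.
The mechanism is an echo in which the kinetic term cancels the narrow spikes of the landscape by interference.
All bounds are proved at finite $N$.
\end{abstract}

\maketitle

\textit{Introduction}---A standard argument for quantum annealing (QA) is that a quantum particle can ignore narrow features of an energy landscape which obstruct a classical one.
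Baldwin recently found signs of this effect in a canonical model of frustration~\cite{Baldwin}.
He solved the large-$N$ dynamical equations of the spherical mixture $Q^3+Q^p$ numerically.
Both QA and simulated annealing (SA) descend below the threshold energy, as certain classical quenches were known to do~\cite{Folena}, but only SA slows down markedly as $p$ grows.
He suggested that QA avoids the spikes created by the $p$-body term, and raised two questions.
Does the advantage survive against stronger classical methods, such as parallel tempering?
And is it quantum at all, or would classical Hamiltonian dynamics do as well?

Earlier results do not decide these questions.
For a single spike on a symmetric cost function, QA beats SA exponentially~\cite{FGGspike}, but path-integral Monte Carlo is also efficient~\cite{Crosson}.
Separations from all classical query algorithms, much larger than ours, are known for landscapes built for the purpose~\cite{GHV,LWWZ,Zheng}.
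For other nonconvex families, the comparison has been with particular classical solvers~\cite{LZW,Herman}.
In Ising spin glasses, the quantum approximate optimization algorithm (QAOA)~\cite{QAOA} attains the Sherrington-Kirkpatrick optimum, with no bound on the depth~\cite{OpenAI}.
Numerically, it is matched there by classical dynamics~\cite{Sels}, and it converges more slowly at higher $p$~\cite{Boulebnane}.

Here we answer both questions for a pulsed version of QA, at large odd $p$, counting evaluations of the landscape on the sphere.
We show that every classical search needs of order $p$ evaluations to reach the threshold energy, while the quantum protocol goes well below it with $p^{o(1)}$.
To our knowledge, this is the first superpolynomial query separation for optimizing an unplanted mean-field spin glass.
The proofs are given in full in the Supplement.

\textit{Models}---We rescale the spins to lie on the unit sphere $\Sp\subset\mathbb{R}^N$ and define
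\begin{equation}
h_d(x)=\frac{1}{\sqrt N}\sum_{j_1,\dots,j_d=1}^N G_{j_1\cdots j_d}\,x_{j_1}\cdots x_{j_d},
\end{equation}
with independent standard Gaussian coefficients.
The landscape is
\begin{equation}
h=h_3+\sqrt{\lambda}\,h_p,\qquad 0<\lambda\leq1 .
\end{equation}
The Hamiltonian $H_0(\sigma)=-Nh(\sigma/\sqrt N)/\sqrt2$ has covariance $Nf[Q]/2$ at overlap $Q$, where $f[Q]=Q^3+\lambda Q^p$.
The case $\lambda=1$ is the mixture of Ref.~\cite{Baldwin}.
Unlike that work we include repeated indices, so that the covariance is exactly isotropic; the proofs use this.
We measure an algorithm with output $y\in\Sp$ by its \emph{depth} $E=\EE[h(y)]$, averaged over the disorder and all other randomness.
Its mean energy density is $-E/\sqrt2$.

A \emph{classical search} with $n$ evaluations chooses points $x_1,\dots,x_n\in\Sp$ adaptively.
At each it receives the exact value of $h$ and the exact gradient in $\mathbb{R}^N$.
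It may use randomness and unlimited computation, and it knows $p$ and $\lambda$, but it has no other access to the coefficients.
This covers SA, parallel tempering, Hamiltonian Monte Carlo and path-integral Monte Carlo whenever they evaluate the landscape on the sphere.

For QA we impose the spherical constraint exactly.
Up to constant factors, the annealing Hamiltonian is
\begin{equation}
H(s)=-sNh(x)-(1-s)\Delta/N,
\end{equation}
with $\Delta$ the Laplacian of $\Sp$.
Its two terms generate the pulses
\begin{equation}\label{eq:pulses}
e^{i\gamma Nh(x)},\qquad U(t)=e^{it\Delta/N}.
\end{equation}
A \emph{pulsed anneal} consists of several runs.
Each run prepares a wavepacket, applies pulses~\eqref{eq:pulses} with $\gamma$ and $t$ of either sign, as in QAOA, and measures the position.
Fixed rotations of the sphere may be inserted between pulses, and classical processing is allowed between runs.
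Each potential pulse and each classical evaluation counts as one evaluation.
Either can be implemented with at most two coherent calls to the oracle of the classical search.
Both models treat continuous variables exactly.

\textit{Threshold energy}---Two depths serve as benchmarks.
The threshold, at which typical stationary points turn from saddles into minima, is~\cite{Auffinger}
\begin{equation}
E_{\rm th}=\frac{f[1]\big(f''[1]-f'[1]\big)+f'[1]^2}{f'[1]\sqrt{f''[1]}} .
\end{equation}
The algorithmic threshold is
\begin{equation}
E_{\rm alg}=\int_0^1\sqrt{f''[Q]}\,\mathrm{d}Q .
\end{equation}
For a fixed mixture and $N\to\infty$, Subag's algorithm attains $E_{\rm alg}$ by moving through the interior of the sphere~\cite{Subag}, and no algorithm with dimension-free Lipschitz dependence on the coefficients does better~\cite{HuangSellke}.

In the pure $d$-spin model both depths equal $E_d\equiv2\sqrt{(d-1)/d}$.
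In our model, subadditivity of the square root gives $E_{\rm alg}\leq E_3+\sqrt\lambda E_p$.
For $\lambda=1$ and $p\to\infty$,
\begin{equation}
E_{\rm th}\to3,\qquad E_{\rm alg}\to E_3+2\approx3.633 .
\end{equation}

\textit{Results}---The first theorem limits all classical searches.

\begin{theorem}\label{thm:classical}
Let $p\geq5$ be odd. Every classical search with $n$ evaluations has depth
\begin{equation}\label{eq:classical}
E\leq\Big(1+\sqrt{\tfrac nN}\Big)\Big(\sqrt\lambda E_p+3\sqrt{\tfrac{n}{\lambda p}}\Big)+\frac{2n}{\sqrt N}.
\end{equation}
\end{theorem}

Thus, at large $N$, a search with $n\ll\lambda p$ gains nothing from the three-body term.
The second theorem shows that a pulsed anneal collects the threshold depth of both terms.

\begin{theorem}\label{thm:quantum}
There is an absolute constant $C$ with the following property.
Fix $\eta>0$.
For all sufficiently large $p$, all even $N\geq p^5$ and all $0<\lambda\leq1$, a pulsed anneal with at most $\exp(C\sqrt{\log p})$ evaluations has depth
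\begin{equation}
E\geq E_3+\sqrt\lambda E_p-\eta\geq E_{\rm alg}-\eta .
\end{equation}
If $\lambda\leq p^{-a}$ for a fixed $a>0$, a number of evaluations depending only on $a$ and $\eta$ suffices.
\end{theorem}

For $n\leq p$ and $N\geq p^5$, the terms involving $N$ in Eq.~\eqref{eq:classical} vanish as $p\to\infty$.
The separation follows.

\begin{corollary}
Let $p\to\infty$ through odd values, with $N\geq p^5$ even and $\eta>0$ fixed.

(i) For $f=Q^3+Q^p$, a classical search needs at least $(1/9-o(1))p$ evaluations to reach depth $E_{\rm th}$.
A pulsed anneal reaches $E_{\rm alg}-\eta$ with $p^{o(1)}$.

(ii) For $f=Q^3+p^{-a}Q^p$ with fixed $0<a<1$, a classical search needs at least $(E^2/9-o(1))p^{1-a}$ evaluations to reach any fixed depth $E>0$.
A pulsed anneal reaches $E_{\rm alg}-\eta$ with $O(1)$.
\end{corollary}

We now describe the ideas behind the proofs.
The gradient of $h_3$ has squared length about $3$, while that of $\sqrt\lambda h_p$ has squared length about $\lambda p$.
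Averaging away the latter takes about $\lambda p$ points.
Theorem~\ref{thm:classical} says that no adaptive choice of points, and no signed combination of gradients, is substantially better.
It combines Gaussian conditioning, as used for message-passing algorithms~\cite{Bolthausen,CMW}, with an inequality of Vyb\'iral for Gram matrices~\cite{Vybiral}.

The quantum protocol uses the fact that the $p$-body term is very close to a spherical harmonic $w$ of degree $p$.
However irregular $w$ is in space, scattering off it gives a particle at rest one definite recoil energy.
After a time $t_*\approx\pi/p$, the scattered wave has changed sign: $U(\pm t_*)w=-w$.
The constant wavefunction $1$ therefore satisfies
\begin{equation}\label{eq:dark}
\big[w+U(-t_*)\,w\,U(t_*)\big]\,1=0 .
\end{equation}
Two pulses separated by $t_*$ thus cancel the spikes to first order.
The three-body term has recoil phase $O(1/p)$, so its two kicks add.
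Suzuki's product formula~\cite{Suzuki} extends the cancellation to any order $r$ with $e^{O(r)}$ pulses.

The difficulty is that every pulse has a phase of order $N$, so the usual error bounds for product formulas say nothing.
We bound the stray momentum instead, by expanding the logarithm of the wavefunction.
The key estimate is a bound on $U(t)$, uniform in $N$, in a weighted supremum norm on the complexified sphere.

One run then measures the gradient of $h_3$ alone, to any fixed accuracy and at any chosen point.
A bounded number of runs brings $h_3$ close to $E_3$.
The spikes are collected last, by a classical ascent so short that it barely changes $h_3$.
Reading a gradient from a phase kick is Jordan's idea~\cite{Jordan}, and short wavepacket evolutions have been used to escape saddles~\cite{ZLL}.
Jordan's speedup plays no part in our separation, since the classical search is given full gradients.

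\textit{Conclusion}---In the setting of the Corollary, the two terms of the annealing Hamiltonian can hide the spikes of a mixed spin glass at a cost that no classical search on the sphere can match.
Theorem~\ref{thm:classical} includes classical Hamiltonian dynamics, so inertia cannot explain this advantage.

The result has definite limits.
It concerns a designed pulse sequence with measurements, and does not establish the exponents observed for the linear schedule in Ref.~\cite{Baldwin}.
It counts evaluations and not gates.
The classical cost is superpolynomial in the quantum cost, but our lower bound is only polynomial in $N$.
That bound fails if the algorithm can read the coefficients or evaluate $h$ inside the sphere.
It also fails for even $p$, where $h(x)-h(-x)$ isolates the three-body term.

It remains open whether $\mathrm{polylog}(p)$ quantum evaluations suffice at $\lambda=1$, whether a monotone schedule has a comparable advantage, and whether one exists for Ising spins.

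\begin{thebibliography}{99}
\bibitem{Baldwin} C. L. Baldwin, Reaching states below the threshold energy in spin glasses via quantum annealing, arXiv:2603.23602.
\bibitem{Folena} G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X \textbf{10}, 031045 (2020).
\bibitem{FGGspike} E. Farhi, J. Goldstone, and S. Gutmann, Quantum adiabatic evolution algorithms versus simulated annealing, arXiv:quant-ph/0201031.
\bibitem{Crosson} E. Crosson and A. W. Harrow, Simulated quantum annealing can be exponentially faster than classical simulated annealing, FOCS (2016).
\bibitem{GHV} A. Gily\'en, M. B. Hastings, and U. Vazirani, (Sub)Exponential advantage of adiabatic quantum computation with no sign problem, STOC (2021).
\bibitem{LWWZ} J. Leng, K. Wu, X. Wu, and Y. Zheng, (Sub)Exponential quantum speedup for optimization, arXiv:2504.14841.
\bibitem{Zheng} Y. Zheng, Vanilla adiabatic quantum optimization can have subexponential advantage, arXiv:2611.24035.
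\bibitem{LZW} J. Leng, Y. Zheng, and X. Wu, A quantum-classical performance separation in nonconvex optimization, arXiv:2311.00811.
\bibitem{Herman} D. Herman \emph{et al.}, Mechanisms for quantum advantage in global optimization of nonconvex functions, arXiv:2510.03385.
\bibitem{QAOA} E. Farhi, J. Goldstone, and S. Gutmann, A quantum approximate optimization algorithm, arXiv:1411.4028.
\bibitem{OpenAI} OpenAI, QAOA attains the SK ground-state energy in the thermodynamic-first limit, preprint, github.com/openai/math (2026).
\bibitem{Sels} D. Sels and F. Morone, Absence of quantum advantage for approximate spin glass optimization, arXiv:2607.08708.
\bibitem{Boulebnane} S. Boulebnane \emph{et al.}, Decoupling of the QAOA into independent spin-boson systems and high-depth performance on pure and mixed spin glasses, arXiv:2609.40309.
\bibitem{Auffinger} A. Auffinger and G. Ben Arous, Ann. Probab. \textbf{41}, 4214 (2013).
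\bibitem{Subag} E. Subag, Following the ground states of full-RSB spherical spin glasses, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{HuangSellke} B. Huang and M. Sellke, arXiv:2110.07847 and arXiv:2303.12172.
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, The estimation error of general first order methods, COLT (2020).
\bibitem{Vybiral} J. Vyb\'iral, A variant of Schur's product theorem and its applications, arXiv:1909.11726.
\bibitem{Suzuki} M. Suzuki, J. Math. Phys. \textbf{32}, 400 (1991).
\bibitem{Jordan} S. P. Jordan, Phys. Rev. Lett. \textbf{95}, 050501 (2005).
\bibitem{ZLL} C. Zhang, J. Leng, and T. Li, Quantum algorithms for escaping from saddle points, arXiv:2007.10253.
\bibitem{GZ} A. Guionnet and O. Zeitouni, Electron. Commun. Probab. \textbf{5}, 119 (2000).
\bibitem{LinZhang} F. Lin and P. Zhang, Arch. Ration. Mech. Anal. \textbf{179}, 79 (2006).
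\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}{\large\bf Supplemental material}\end{center}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{sec:classical} proves Theorem~\ref{thm:classical}, and the remaining sections prove Theorem~\ref{thm:quantum}.
The symbols $\nabla$ and $\Hess$ denote derivatives on the sphere.
The dot product is bilinear, $|\cdot|$ is the Hermitian length, and $\Pi_V$ is the orthogonal projection onto $V$.
Constants $C$ are absolute, constants $C_\eta,c_\eta>0$ depend only on $\eta$, and all may change from line to line.

\section{The classical lower bound}\label{sec:classical}

By conditioning on its internal randomness, we may assume that the search is deterministic.

\textit{What the search observes.}
Write $h(x)=\langle G,\phi(x)\rangle/\sqrt N$, where $\phi(x)=x^{\otimes3}\oplus\sqrt\lambda\,x^{\otimes p}$ and $G$ is a standard Gaussian vector in $\mathrm{Sym}^3\mathbb{R}^N\oplus\mathrm{Sym}^p\mathbb{R}^N$.
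Define
\begin{equation}
\Psi_3(x)=\sqrt3\,x^{\otimes2}\oplus0,\qquad \Psi_p(x)=0\oplus\sqrt{\lambda p}\,x^{\otimes(p-1)},\qquad\Psi=\Psi_3+\Psi_p .
\end{equation}
For $\tau=\tau^{(3)}\oplus\tau^{(p)}\in\mathrm{Sym}^2\mathbb{R}^N\oplus\mathrm{Sym}^{p-1}\mathbb{R}^N$ and $u\in\mathbb{R}^N$, put
$\tau\circ u=\sqrt3\sym(\tau^{(3)}\otimes u)\oplus\sqrt p\sym(\tau^{(p)}\otimes u)$.
Then
\begin{equation}\label{eq:circ}
\partial_uh(x)=\langle G,\Psi(x)\circ u\rangle/\sqrt N,\qquad
\langle\tau\circ u,\phi(y)\rangle=(u\cdot y)\langle\tau,\Psi(y)\rangle .
\end{equation}
If $\tau,\tau'$ are tensors over a subspace $V$ and $u\perp V$, then for every $u'$,
\begin{equation}\label{eq:orth}
\langle\tau\circ u,\tau'\circ u'\rangle=\langle\tau,\tau'\rangle\,(u\cdot u').
\end{equation}

Let $\tau_1,\dots,\tau_n$ be the Gram-Schmidt orthonormalization of $\Psi(x_1),\dots,\Psi(x_n)$, with $\tau_k=0$ when $\Psi(x_k)$ depends linearly on its predecessors.
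The first $k$ evaluations reveal exactly the projection of $G$ onto
\begin{equation}
\mathcal{W}_k=\mathrm{span}\{\phi(x_j),\ \tau_j\circ u:\ j\leq k,\ u\in\mathbb{R}^N\}.
\end{equation}
This space is determined by the first $k-1$ answers.
By induction on $k$, the component of $G$ orthogonal to $\mathcal{W}_k$ is a standard Gaussian given the first $k$ answers.

Starting from $V_0=\{0\}$ and $g_0=0$, define $V_k=\mathrm{span}(V_{k-1},g_{k-1},x_k)$, and define $g_k\in V_k^\perp$ by
\begin{equation}
g_k\cdot u=\langle G,\tau_k\circ u\rangle/\sqrt N\qquad(u\in V_k^\perp).
\end{equation}
Set $V_{n+1}=\mathrm{span}(V_n,g_n)$.
The $g_k$ are mutually orthogonal.
For $k\leq n$, the space $V_k$ is known before the $k$th answer and has dimension at most $2k-1$.
By Eqs.~\eqref{eq:circ} and~\eqref{eq:orth}, $\tau_k\circ V_k^\perp$ is orthogonal to $\mathcal{W}_{k-1}$.
Since $\dim\mathcal{W}_k-\dim\mathcal{W}_{k-1}\leq N+1$ (and $\leq1$ if $\tau_k=0$), there is an orthogonal decomposition
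\begin{equation}
\mathcal{W}_k=\mathcal{W}_{k-1}\oplus(\tau_k\circ V_k^\perp)\oplus Z_k,\qquad\dim Z_k\leq2k .
\end{equation}
Given the past, $\Pi_{Z_k}G$ is standard Gaussian on $Z_k$, and $g_k$ is either zero or centered Gaussian with covariance $\Pi_{V_k^\perp}/N$.
The output $y$ is a function of the answers, so
\begin{equation}\label{eq:posterior}
\EE[h(y)\,|\,\text{answers}]=\sum_{k=1}^n(g_k\cdot y)\langle\tau_k,\Psi(y)\rangle+\frac1{\sqrt N}\Big\langle\sum_k\Pi_{Z_k}G,\phi(y)\Big\rangle .
\end{equation}
Because $|\phi(y)|^2\leq2$, the last term has expectation at most $\sqrt{2n(n+1)/N}\leq2n/\sqrt N$.
Let $\mu=\max_k|g_k|$.
Conditionally, $|g_k|^2$ has mean at most $1$ and variance at most $2/N$.
Thus $\EE(|g_k|-1)_+^2\leq1/N$, and $\EE\mu\leq1+\sqrt{n/N}$.
We now bound the two parts of the sum in Eq.~\eqref{eq:posterior} by multiples of $\mu$.

\textit{The three-body part.}
For real unit vectors $e_1,\dots,e_n$ and real numbers $b_i$, the symmetric matrix $\sum_ib_ie_ie_i^T$ has rank at most $n$.
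Comparing its Frobenius norm with its trace gives Vyb\'iral's inequality~\cite{Vybiral},
$\sum_{ij}b_ib_j(e_i\cdot e_j)^2\geq(\sum_ib_i)^2/n$.
Since $p$ is odd, we may take $e_i=x_i^{\otimes(p-3)/2}$.
Taking $b_i=\nu_i(x_i)_\alpha(x_i)_\beta$ and summing over $\alpha,\beta$ gives
\begin{equation}
\Big|\sum_i\nu_ix_i^{\otimes(p-1)}\Big|^2\geq\frac1n\Big|\sum_i\nu_ix_i^{\otimes2}\Big|^2\qquad(\nu\in\mathbb{R}^n).
\end{equation}
Every $\tau$ in the span of the $\Psi(x_i)$ therefore satisfies $|\tau^{(3)}|^2\leq3n|\tau|^2/(\lambda p)$.
Hence $\sum_k\langle\tau_k,\Psi_3(y)\rangle^2\leq9n/(\lambda p)$.
Orthogonality gives $\sum_k(g_k\cdot y)^2\leq\mu^2$, so
\begin{equation}\label{eq:low}
\sum_k(g_k\cdot y)\langle\tau_k,\Psi_3(y)\rangle\leq3\mu\sqrt{n/(\lambda p)} .
\end{equation}

\textit{The $p$-body part.}
Put $q_k=|\Pi_{V_k}y|^2$ and $a_k=\langle\tau_k,\Psi_p(y)\rangle$.
The tensors $\tau_1,\dots,\tau_k$ lie over $V_k$, and $g_k\in V_{k+1}\cap V_k^\perp$.
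Thus
\begin{equation}
\sum_{j\leq k}a_j^2\leq\lambda p\,q_k^{p-1},\qquad(g_k\cdot y)^2\leq\mu^2(q_{k+1}-q_k).
\end{equation}
Terms with $q_k=0$ have $a_k=0$ and can be dropped.
The weight $\omega(q)=q^{1-p/2}$ is decreasing, so summation by parts gives
\begin{equation}
\sum_ka_k^2\,\omega(q_k)\leq\lambda p\sum_k(q_k^{p-1}-q_{k-1}^{p-1})\,\omega(q_k)\leq\lambda p(p-1)\int_0^1q^{p/2-1}\mathrm{d}q=2\lambda(p-1).
\end{equation}
Also $\sum_k(q_{k+1}-q_k)/\omega(q_k)\leq\int_0^1q^{p/2-1}\mathrm{d}q=2/p$.
By Cauchy-Schwarz, $\sum_k(g_k\cdot y)a_k\leq\mu\sqrt\lambda E_p$.
Inserting this and Eq.~\eqref{eq:low} into Eq.~\eqref{eq:posterior} and taking expectations proves Theorem~\ref{thm:classical}. \hfill$\square$

\section{Estimates on the complex sphere}

Let $\Sp_{\mathbb C}=\{z\in\mathbb{C}^N:z\cdot z=1\}$, on which $|z|\geq1$.
For a polynomial $F$ of degree at most $D$, where $D\geq2$, define
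\begin{equation}
\|F\|_D=\sup_{z\in\Sp_{\mathbb C}}|F(z)|/|z|^D .
\end{equation}
Let $\mathsf{L}_{jk}$, $j<k$, be the standard generators of rotations, viewed both as matrices and as derivations.
The formulas $\Delta=\sum\mathsf{L}_{jk}^2$ and $\nabla F\cdot\nabla F'=\sum\mathsf{L}_{jk}F\,\mathsf{L}_{jk}F'$ extend these operations to $\Sp_{\mathbb C}$.
The $\mathsf{L}_{jk}$ do not raise degrees, so neither does $U(t)$.

\begin{lemma}\label{lem:complex}
(a) If $\deg F<D\leq2N$, then $\|U(t)F\|_D\leq e^{2D|t|}\|F\|_D$ for all real $t$.

(b) If $D,D'\geq p$, then $\|\nabla F\cdot\nabla F'\|_{D+D'+2p}\leq C(DD'/p)\|F\|_D\|F'\|_{D'}$.

(c) On $\Sp$, the covariant derivative of $F$ of order $k\leq3$ has operator norm at most $CD^{k/2}\|F\|_D$.
\end{lemma}

\begin{proof}
(a) Since $\deg F<D$, the supremum is attained at some $z$.
Normalize so that $\|F\|_D=1$ and $F(z)=|z|^D$.
Choose $\xi\in\mathbb{C}$ with $\xi^2=\pm i$.
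For real $s$, the curve $z_{jk}(s)=e^{s\xi\mathsf{L}_{jk}}z$ stays in $\Sp_{\mathbb C}$.
The function $|z_{jk}(s)|^D-\mathrm{Re}\,F(z_{jk}(s))$ is nonnegative and vanishes at $s=0$, so its second derivative there is nonnegative.

Put $\varphi_{jk}(s)=|z_{jk}(s)|^2=\langle z,e^{2is(\mathrm{Im}\,\xi)\mathsf{L}_{jk}}z\rangle$.
Since $(\mathrm{Im}\,\xi)^2=1/2$,
\begin{equation}
\sum_{j<k}\varphi_{jk}''(0)=2(N-1)|z|^2,\qquad
\sum_{j<k}\varphi_{jk}'(0)^2=8\sum_{j<k}(\mathrm{Im}\,\bar z_jz_k)^2\leq8|\mathrm{Re}\,z|^2|\mathrm{Im}\,z|^2\leq2|z|^4 .
\end{equation}
Summing the second-derivative inequalities gives
\begin{equation}
\mathrm{Re}[\pm i\Delta F(z)]\leq\sum_{j<k}(\varphi_{jk}^{D/2})''(0)\leq D(N+D/2)|z|^D\leq2ND|z|^D .
\end{equation}
Let $X=\pm i\Delta/N-2D$.
Evaluating at $z$ shows that $\|(1-sX)F\|_D\geq\|F\|_D$ for all $s>0$.
This holds throughout the finite-dimensional space of polynomial functions of degree less than $D$.
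Hence $e^{tX}=\lim_k(1-tX/k)^{-k}$ is a contraction for $t\geq0$.

(b) Write $z=x\cosh a+iy\sinh a$ with $a\geq0$ and $x,y$ real and orthonormal.
The tangent space at $z$ is spanned by $v_0=y\cosh a-ix\sinh a$, for which $v_0\cdot v_0=1$, and by the real vectors orthogonal to $x$ and $y$.
Consider $z(\theta)=z\cos\theta+v\sin\theta$ for complex $|\theta|\leq s\equiv\sqrt p/D$.
If $v=v_0$, then $|z(\theta)|^2=\cosh(2a+2\,\mathrm{Im}\,\theta)$.
If $v$ is a real unit vector orthogonal to $x$ and $y$, then $|z(\theta)|^2\leq|z|^2\cosh2s$.
In both cases
\begin{equation}
|z(\theta)|^D\leq|z|^D\exp(Ds^2+\sqrt p\tanh2a)\leq e^2|z|^{D+p}.
\end{equation}
Here we used $\sqrt p\tanh2a\leq1+(p/4)\tanh^22a$ and $\tanh^22a=1-|z|^{-4}\leq4\log|z|$.
Cauchy's estimate gives $|\partial_vF(z)|\leq e^2(D/\sqrt p)|z|^{D+p}\|F\|_D$.
The part of the gradient orthogonal to $x$ and $y$ has length at most $\sqrt2$ times this bound.
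Multiplying the bounds for $F$ and $F'$ proves (b).

(c) For $x\in\Sp$, the exponential map extends to an entire function of the complex tangent vector $v$, with $|\exp_xv|^2\leq1+C|v|^2$ for $|v|\leq3$.
Thus $|F(\exp_xv)|\leq C\|F\|_D$ for $|v|\leq3D^{-1/2}$, and Cauchy's estimate bounds the derivatives at $v=0$.
These equal the covariant derivatives for $k\leq2$ and differ from them by $O(|\nabla F|)$ for $k=3$.
\end{proof}

\section{Properties of the disorder}

From now on $N\geq p^5$ is even, $0<\eta<1$ is fixed, and $p$ is large.
Put $\ell_d=\sqrt{\log d}$.
Let $\tilde h_d$ be the harmonic part of $h_d$, obtained by projecting its symmetrized coefficient tensor orthogonally onto the traceless tensors.
It satisfies $\Delta\tilde h_d=-d(d+N-2)\tilde h_d$.
Fix a real antisymmetric matrix $J$ with $J^2=-1$ and an integer $1\leq M\leq\sqrt p$.
Define the average
\begin{equation}
\Av F(x)=\frac1M\sum_{l=0}^{M-1}F(e^{lJ/\sqrt p}x).
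\end{equation}
It commutes with $\Delta$, and it involves only points within distance $M/\sqrt p$ of $x$.
A pulse $e^{i\gamma N\Av h}$ costs $M$ evaluations.

\begin{lemma}\label{lem:disorder}
With probability at least $1-Ce^{-N}$, the following hold for $d\in\{3,p\}$.

(a) $|h_d(z)|$ and $|\tilde h_d(z)|$ are at most $C\ell_d|z|^d$ on $\mathbb{C}^N$.

(b) $|\nabla(h_p-\tilde h_p)|\leq p^{-1/3}$ on $\Sp$.

(c) $\|\Av\tilde h_p\|_{2p}\leq C\ell_p/\sqrt M$.

(d) For every $x\in\Sp$, at least $c_\eta N$ eigenvalues of $\Hess h_d(x)/d$ exceed $E_d-h_d(x)-\eta$.
\end{lemma}

\begin{proof}
Let $F$ be a centered Gaussian homogeneous polynomial of degree $d$, with $\EE|F|^2\leq\sigma^2/N$ on a subset of $\{z\in\mathbb{C}^N:|z|=1\}$.
That subset has a $d^{-5}$-net of at most $(Cd^5)^{2N}$ points.
By a union bound, $|F|\leq C\sigma\ell_d$ on the net with probability $1-e^{-N}$.
By Cauchy's estimate, the Lipschitz constant of $F$ on the unit ball is at most $3d$ times its supremum there.
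Taking the subset to be the whole unit sphere and $\sigma=1$ proves (a), since orthogonal projection of the coefficients cannot increase a variance.
Given (a), passing from a net to the full subset costs at most $C\ell_pp^{-4}$ in (b) and (c).

(b) For $x\in\Sp$, the traceless projection of $x^{\otimes p}$ has squared length
\begin{equation}
\prod_{k=0}^{p-1}\frac{N+k-2}{N+2k-2}\geq1-\frac{p^2}N .
\end{equation}
(This is the reciprocal of the leading coefficient of the Gegenbauer polynomial normalized to equal $1$ at $1$.)
So $h_p-\tilde h_p$ has $\sigma\leq p/\sqrt N\leq p^{-3/2}$ on $\Sp$, and its supremum there is at most $C\ell_pp^{-3/2}$.
Bernstein's inequality on great circles bounds the gradient by $p$ times this.

(c) Let $z\in\Sp_{\mathbb C}$ with $|z|^2\leq1.1$.
Then $\langle z,Jz\rangle$ is imaginary, with modulus at most $2|\mathrm{Re}\,z||\mathrm{Im}\,z|=\sqrt{|z|^4-1}\leq|z|^2/2$.
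For $\hat z=z/|z|$ and $|l|\leq\sqrt p$, it follows that
\begin{equation}
|\langle\hat z,e^{lJ/\sqrt p}\hat z\rangle|^p\leq\big(1-\tfrac34\sin^2(l/\sqrt p)\big)^{p/2}\leq e^{-l^2/4}.
\end{equation}
Summing over $l$, we may take $\sigma^2=4/M$ for $\Av\tilde h_p$ on the set of such $\hat z$.
For $|z|^2>1.1$, use (a) together with $|z|^{-p}\leq1.1^{-p/2}\leq C/\sqrt M$.

(d) This is Subag's argument~\cite[Lemma 3]{Subag}, with the dependence on $d$ made explicit.
At fixed $x$, the matrix $\Hess h_d(x)/d+h_d(x)$ is a GOE matrix of size $N-1$ with off-diagonal variance $(d-1)/(dN)$.
Its limiting spectral edge is $E_d$.
Apply to it the piecewise linear function that is $0$ below $E_d-\eta$ and $1$ above $E_d-\eta/2$, and take the trace divided by $N$.
By the semicircle law and Gaussian concentration of Lipschitz spectral statistics~\cite{GZ}, the result exceeds $2c_\eta$ except with probability $e^{-c_\eta'N^2}$.
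On the event (a), this statistic is Lipschitz in $x$ with constant $C_\eta d^C$.
A union bound over a net of size $(C_\eta d)^{CN}$ finishes the proof, because $N\gg\log p$.
\end{proof}

We fix a realization of the disorder with these properties.
The properties hold uniformly over the sphere, so later runs may start at points that depend on earlier measurements.

\section{The echo}

Let $P=-i\nabla/N$ be the momentum.
For wavefunctions, $\|\cdot\|$ is the $L^2(\Sp)$ norm.
For derivatives of a phase, $\|\cdot\|_\infty$ is the supremum over $\Sp$ of the length or operator norm.
The next lemma is a modulated-energy estimate of the kind used in semiclassical analysis~\cite{LinZhang}, here with a complex phase.

\begin{lemma}\label{lem:wkb}
Let $\psi_t=U(t)\psi$ with $\psi$ smooth and normalized, and let $\Phi_t$ be a smooth complex function on $\Sp$.
Put $\alpha=(P-\nabla\Phi)\psi_t$ and $R=\partial_t\Phi+\nabla\Phi\cdot\nabla\Phi-i\Delta\Phi/N$.
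For any smooth curve $\bar x(t)$ in $\mathbb{R}^N$ and almost every $t$,
\begin{equation}
\Big|\frac{\mathrm d}{\mathrm dt}\|\alpha\|\Big|\leq2\|\Hess\Phi\|_\infty\|\alpha\|+\|\nabla R\|_\infty,\qquad
\Big|\frac{\mathrm d}{\mathrm dt}\|(x-\bar x)\psi_t\|\Big|\leq\|(2P-\dot{\bar x})\psi_t\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_1$ be the Hodge Laplacian on vector fields, with sign chosen so that $\Delta_1\nabla=\nabla\Delta$.
It is self-adjoint, and
$\Delta_1(\psi\nabla\Phi)=(\Delta\psi)\nabla\Phi+2(\Hess\Phi)\nabla\psi+\psi\nabla\Delta\Phi$.
Substituting $\nabla\psi_t=iN(\alpha+\psi_t\nabla\Phi)$ gives
\begin{equation}
\partial_t\alpha-i\Delta_1\alpha/N=-2(\Hess\Phi)\alpha-\psi_t\nabla R,
\end{equation}
which implies the first inequality.
The probability current is $2\,\mathrm{Re}(\bar\psi_tP\psi_t)$, so
$\frac{\mathrm d}{\mathrm dt}\|(x-\bar x)\psi_t\|^2=2\,\mathrm{Re}\langle(x-\bar x)\psi_t,(2P-\dot{\bar x})\psi_t\rangle$.
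This implies the second.
\end{proof}

We use Suzuki's formula~\cite{Suzuki} in the following form.
For each even $r\geq2$, there are an odd $m\leq5^r$ and real $c_1,\dots,c_m$, with $|c_k|\leq1$ and $\sum_kc_k=1$, such that
\begin{equation}\label{eq:suzuki}
e^{\theta c_mX}e^{\theta c_{m-1}Y}\cdots e^{\theta c_2Y}e^{\theta c_1X}=e^{\theta(X+Y)/2}+O(\theta^{r+1})
\end{equation}
as formal power series in noncommuting $X$ and $Y$.
Let $t_*=\pi N/[p(p+N-2)]\leq\pi/p$.
For a real potential $v$, define the echo
\begin{equation}\label{eq:echo}
W[v]=e^{iNc_mv}\,U(-t_*)\,e^{iNc_{m-1}v}\,U(t_*)\cdots e^{iNc_3v}\,U(-t_*)\,e^{iNc_2v}\,U(t_*)\,e^{iNc_1v}.
\end{equation}
Its free segments have total duration $T\leq m\pi/p$.
The net signed time between any two instants of the sequence is at most $t_*$ in absolute value.

\begin{lemma}\label{lem:echo}
There is an absolute constant $C_0$ with the following property.
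Fix $K$, let $r\leq\sqrt{\log p}+2$ be a positive even integer, and put $\Lambda=e^{C_0r}$.
Let $v=u+w+w'$ be a sum of smooth real functions, where $w$ is a spherical harmonic of degree $p$ and
\begin{equation}
\|\nabla u\|_\infty,\ \|\Hess u\|_\infty,\ \|\nabla\Delta u\|_\infty/N\leq K,\qquad
\|w\|_{2p}\leq\Lambda^{-2}p^{-1/r},\qquad\|\nabla w'\|_\infty\leq Kp^{-1/3}.
\end{equation}
Then, for every smooth normalized $\psi$ and every $x_0\in\Sp$,
\begin{align}
\|(P-\nabla u)W[v]\psi\|&\leq\|P\psi\|+o(1)(1+\|P\psi\|),\label{eq:echoP}\\
\|(x-x_0)W[v]\psi\|&\leq\|(x-x_0)\psi\|+o(1)(1+\|P\psi\|),\label{eq:echoX}
\end{align}
where $o(1)\to0$ as $p\to\infty$ at a rate depending only on $K$.
\end{lemma}

\begin{proof}
The restriction on $r$ ensures that $m$ and $\Lambda$ are $p^{o(1)}$ and that $p^{-1/r}\to0$.

\textit{Step 1: a phase that returns to zero.}
Apply the sequence $W[\theta w]$ to the constant function $1$, treating $\theta$ as a formal variable.
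At each instant the state is a power series with constant term $1$, whose $j$th coefficient is a polynomial of degree at most $jp$.
Write it as $\exp(iN\sum_{j\geq1}\theta^jS_j)$, so that $\deg S_j\leq jp$.
Initially all $S_j$ vanish.
The $k$th pulse adds $c_kw$ to $S_1$ and leaves the other $S_j$ unchanged.
During free evolution, with $t$ the signed time,
\begin{equation}\label{eq:HJ}
\partial_tS_j=\frac iN\Delta S_j-\sum_{k+l=j}\nabla S_k\cdot\nabla S_l .
\end{equation}
Take $X=iNw$ and $Y=U(-t_*)XU(t_*)$ in Eq.~\eqref{eq:suzuki}.
Equation~\eqref{eq:dark} says that $(X+Y)1=0$, so $W[\theta w]1=1+O(\theta^{r+1})$.
Hence $S_1=\dots=S_r=0$ at the end of the sequence.

\textit{Step 2: bounds on the phase.}
For $j\leq r$, let $D_j=(4j-2)p$.
Then $jp<D_j\leq2N$ and $D_k+D_l+2p=D_{k+l}$.
Let $b_j$ be the supremum of $\|S_j\|_{D_j}$ over the sequence.
Since $w$ is an eigenfunction of $\Delta$, we have $b_1\leq m\|w\|_{2p}$.
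For $2\leq j\leq r$, apply Duhamel's formula to Eq.~\eqref{eq:HJ} and use Lemma~\ref{lem:complex}(a,b):
\begin{equation}
b_j\leq T\,e^{2t_*D_j}\,Cr^3p\max_{k+l=j}b_kb_l\leq\Lambda\max_{k+l=j}b_kb_l .
\end{equation}
The last step holds for large $C_0$ because $Tp\leq5^r\pi$ and $t_*D_j\leq4\pi r$.
By induction, $b_j\leq p^{-j/r}/\Lambda$.

Put $S=\sum_{j\leq r}S_j$.
Its residual in the sense of Lemma~\ref{lem:wkb} is $R_0=\sum_{k,l\leq r<k+l}\nabla S_k\cdot\nabla S_l$.
Lemma~\ref{lem:complex}(c) gives $\|\nabla S_j\|_\infty\leq C\sqrt{rp}\,b_j$ and $\|\Hess S_j\|_\infty\leq Crp\,b_j$.
For large $C_0$ we therefore have, at every instant,
\begin{equation}\label{eq:Sbounds}
mT\big(\|\nabla S\|_\infty+\|\Hess S\|_\infty\big)\leq p^{-1/r},\qquad
T\|\nabla R_0\|_\infty\leq p^{1/2}p^{-(r+1)/r}\leq p^{-1/2}.
\end{equation}

\textit{Step 3: the true evolution.}
Follow $\psi$ through $W[v]$ with the trial phase $\Phi=S+cu$, where $c$ is the sum of the $c_k$ applied so far.
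Then $|c|\leq m$, and $\Phi$ begins at $0$ and ends at $u$.
The $k$th pulse increases $\|\alpha\|$ by at most $|c_k|\|\nabla w'\|_\infty$.
These increases sum to at most $mKp^{-1/3}=o(1)$.
Between pulses the residual is
\begin{equation}
R=R_0+2c\,\nabla S\cdot\nabla u+c^2|\nabla u|^2-ic\,\Delta u/N .
\end{equation}
By Eq.~\eqref{eq:Sbounds},
\begin{equation}
T\|\Hess\Phi\|_\infty\leq p^{-1/r}+TmK,\qquad
T\|\nabla R\|_\infty\leq p^{-1/2}+2Kp^{-1/r}+T(2m^2K^2+mK).
\end{equation}
Both are $o(1)$.
Lemma~\ref{lem:wkb} and Gr\"onwall's inequality bound $\|\alpha\|$ by the right side of Eq.~\eqref{eq:echoP} at every instant, and in particular at the end.

Pulses do not change the position distribution.
By Lemma~\ref{lem:wkb}, the free segments change $\|(x-x_0)\psi_t\|$ by at most $2T\sup(\|\alpha\|+\|\nabla S\|_\infty+mK)$ in total.
This proves Eq.~\eqref{eq:echoX}.
\end{proof}

\section{Measuring the three-body gradient}\label{sec:measure}

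Fix a small $\rho>0$, independent of $p$, and put $\Gamma=\rho^{-7}$.
With a large absolute constant $C_1$, choose
\begin{equation}\label{eq:M}
M=\big\lceil C_1\Gamma^2\Lambda^4\lambda\,p^{2/r}\log p\big\rceil .
\end{equation}
In general, take $r$ to be the least even integer that is at least $\sqrt{\log p}$.
Then $mM\leq\exp(C\sqrt{\log p})$ for large $p$.
If $\lambda\leq p^{-a}$, take instead a fixed even $r>2/a$.
Then $m$ depends only on $a$, and $M=1$ for large $p$.
In both cases $M=o(\sqrt p)$.

A \emph{run at $x_0$} prepares $\psi_0\propto\exp(\rho^{-6}N\,x\cdot x_0/2)$, applies $W[\Gamma\Av h]$ and then $U(\rho/\Gamma)$, and measures $x$.
It returns $\hat g=(x-x_0)/(2\rho)$ and costs $mM$ evaluations.

\begin{lemma}\label{lem:run}
For all sufficiently large $p$ and every $x_0\in\Sp$, the mean of $|\hat g-\nabla h_3(x_0)|^2$ over the measurement is at most $C\rho^2$.
\end{lemma}

\begin{proof}
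Direct differentiation gives $\|P\psi_0\|\leq\rho^{-6}/2=\rho\Gamma/2$.
Let $\mathcal{Z}$ be the uniform average of $\exp(\rho^{-6}N\,x\cdot x_0)$ over $\Sp$.
The cap $|x-x_0|\leq\rho^2$ has measure at least $(\rho^2/3)^N$.
Nonnegativity of the relative entropy of $|\psi_0|^2$ with respect to the uniform measure gives
\begin{equation}
\rho^{-6}N\langle x\cdot x_0\rangle\geq\log\mathcal{Z}\geq\rho^{-6}N(1-\rho^4/2)-N\log(3/\rho^2).
\end{equation}
Hence $\|(x-x_0)\psi_0\|\leq2\rho^2$.

Apply Lemma~\ref{lem:echo} with $u=\Gamma\Av h_3$, $w=\Gamma\sqrt\lambda\,\Av\tilde h_p$, and $w'=\Gamma\sqrt\lambda\,\Av(h_p-\tilde h_p)$.
Its hypotheses hold with $K=C\Gamma$, by Lemma~\ref{lem:disorder}(a--c), Lemma~\ref{lem:complex}(c) and Eq.~\eqref{eq:M}.
For the bound on $\nabla\Delta u$, note that $h_3-\tilde h_3$ is a harmonic of degree one on $\Sp$.
After the echo, the state therefore satisfies $\|(P-\nabla u)\psi\|\leq\rho\Gamma$ and $\|(x-x_0)\psi\|\leq3\rho^2$.

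During the final flight, use Lemma~\ref{lem:wkb} with the constant phase $\Phi=u$.
Here $\|\Hess\Phi\|_\infty\leq C\Gamma$ and $\|\nabla R\|_\infty\leq C\Gamma^2$, so $\|\alpha\|\leq C\rho\Gamma$ for $0\leq t\leq\rho/\Gamma$.
Let $\bar x(t)=x_0+2t\nabla u(x_0)$ and $\delta(t)=\|(x-\bar x)\psi_t\|$.
Since $\nabla u$ is $C\Gamma$-Lipschitz as a map into $\mathbb{R}^N$,
\begin{equation}
\dot\delta\leq2\|\alpha\|+2\|(\nabla u(x)-\nabla u(x_0))\psi_t\|\leq C\Gamma(\rho+\delta).
\end{equation}
Thus $\delta(\rho/\Gamma)\leq C\rho^2$, so $\hat g$ is within $C\rho$ of $\nabla\Av h_3(x_0)$ in root mean square.
Finally, $|\nabla\Av h_3(x_0)-\nabla h_3(x_0)|\leq CM/\sqrt p=o(1)$.
\end{proof}

\section{Reaching the algorithmic threshold}

The remaining step is classical.
It is a version of Subag's Hessian ascent~\cite{Subag} that stays on the sphere and tolerates errors in the gradient.

\begin{lemma}\label{lem:ascent}
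Let $d\in\{3,p\}$ and $\zeta=\exp(-C_\eta\ell_d^{3/2})$, with $C_\eta$ sufficiently large.
Suppose that we can estimate $\nabla h_d$ at any chosen point with error at most $\zeta\sqrt d$.
From any starting point, a randomized procedure using at most $C_\eta\ell_d^4$ estimates moves a distance at most $C_\eta\ell_d^2/\sqrt d$ and, with probability at least $1-e^{-c_\eta N}$, ends where $h_d\geq E_d-5\eta$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:complex}(c) and~\ref{lem:disorder}(a), the covariant derivatives of $h_d$ of order $k\leq3$ are bounded by $Ld^{k/2}$, where $L=C\ell_d\geq3$.
At the current point $x$, put $A=\Hess h_d(x)/d$.
For a unit tangent vector $v$, take the difference quotient of the gradient estimates at $x$ and $\exp_x(\sqrt{\zeta/d}\,v)$, project it onto $x^\perp$, and divide by $d$.
This gives $Av$ with error at most $CL\sqrt\zeta$.
We can therefore apply $B=(A+3L)/(4L)$, whose spectrum lies in $[1/2,1]$, with relative error $C\sqrt\zeta$.

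Let $E'=E_d-h_d(x)$ and draw a uniformly random unit tangent vector $v_0$.
By Lemma~\ref{lem:disorder}(d), except with probability $e^{-c_\eta'N}$, it has squared weight at least $c_\eta/2$ on eigenvalues of $A$ above $E'-\eta$.
The relative weight of $B^kv_0$ on eigenvalues below $E'-2\eta$ is then at most $(2/c_\eta)(1-\eta/4L)^{2k}$.
For $k=\lceil C_\eta L\log L\rceil$, the Rayleigh quotient of $A$ at $B^kv_0$ is therefore at least $E'-5\eta/2$.
Since $|B^kv_0|\geq2^{-k}$, the accumulated errors change its direction by at most $Ck2^k\sqrt\zeta$.
This is less than $\eta/(4L)$ by the choice of $\zeta$.
We obtain a unit tangent vector $v$ with $v\cdot Av\geq E'-3\eta$.

Choose the sign of $v$ so that its product with the estimated gradient is nonnegative.
Move to $x'=\exp_x(\beta v/\sqrt d)$, where $\beta=\eta/L$.
Since $\zeta\leq\beta\eta/3$, Taylor's theorem gives
\begin{equation}
h_d(x')-h_d(x)\geq-\beta\zeta+\frac{\beta^2}2\,v\cdot Av-\frac{L\beta^3}6\geq\frac{\beta^2}2\big(E_d-4\eta-h_d(x)\big).
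\end{equation}
The positive part of $E_d-4\eta-h_d$ thus shrinks by a factor $1-\beta^2/2$ at each step.
It is at most $\eta$ after $C_\eta L^2\log L$ steps.
The bounds on the cost, the distance and the failure probability follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
First apply Lemma~\ref{lem:ascent} with $d=3$, taking each estimate from a run.
The number of estimates and the required accuracy depend only on $\eta$.
By Lemma~\ref{lem:run} and Markov's inequality, we can fix $\rho=\rho(\eta)$ so that all estimates are accurate with probability at least $1-\eta$.
Since $|h_3|\leq C$ on $\Sp$, the mean of $h_3$ at the end of this stage is at least $E_3-C\eta$.
The stage costs $C_\eta mM$ evaluations.

If $\lambda\leq(\log p)^{-2}$, stop.
In this case $\sqrt\lambda E_p$ and $\sqrt\lambda\sup_{\Sp}|h_p|$ are both $o(1)$.
This includes the case $\lambda\leq p^{-a}$.

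Otherwise, continue with Lemma~\ref{lem:ascent} for $d=p$, using the classical evaluation $\nabla h/\sqrt\lambda$ as the estimate of $\nabla h_p$.
Its error is $|\nabla h_3|/\sqrt\lambda\leq C\log p$, which is less than $\zeta\sqrt p=p^{1/2-o(1)}$.
This stage costs $C_\eta(\log p)^2$ evaluations and ends with mean $h_p$ at least $E_p-5\eta-o(1)$.
It moves a distance $o(1)$, so it changes $h_3$ by $o(1)$.

The disorder excluded in Lemma~\ref{lem:disorder} contributes $o(1)$ to the depth.
This follows from Cauchy-Schwarz, because $\EE\sup_{\Sp}h^2\leq4N^p$ and $N^pe^{-N}\to0$.
The depth is therefore at least $E_3+\sqrt\lambda E_p-C\eta-o(1)$.
Rescaling $\eta$ and inserting the bounds on $mM$ from Sec.~\ref{sec:measure} proves the theorem.
\end{proof}

The complete protocol is as follows.
\begin{tcolorbox}[colback=black!3]
Choose $\rho$ according to the target accuracy, set $\Gamma=\rho^{-7}$, and choose $r$ and $M$ as in Sec.~\ref{sec:measure}.
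\begin{enumerate}
\item To estimate $\nabla h_3(x_0)$, prepare $\psi_0\propto\exp(\rho^{-6}N\,x\cdot x_0/2)$, apply the echo $W[\Gamma\Av h]$ of Eq.~\eqref{eq:echo}, evolve freely for time $\rho/\Gamma$, measure $x$, and return $(x-x_0)/(2\rho)$.
\item Use these estimates in the ascent of Lemma~\ref{lem:ascent} with $d=3$.
\item If $\lambda>(\log p)^{-2}$, continue with the same ascent for $d=p$, using classical evaluations of $\nabla h/\sqrt\lambda$.
\item Output the final point.
\end{enumerate}
\end{tcolorbox}

\end{document}
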